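# The Cost of Cancellations in Hashing for Sparse Polynomial Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-sensitive algorithms for sparse polynomial multiplication hash the exponents into a small group, convolve there, and read off the terms that are isolated in their buckets. Let $k$ bound the number of input and output terms, let $N\ge k^3$ bound the exponents, and let $K\in[k,k^2]$ bound the structural sparsity of the product. For nonnegative coefficients, $O(k)$ buckets isolate each term with constant probability. We show that with cancellations the optimal number is $\Theta(\min\{K,k\log N\})$. The lower bound holds for arbitrary random maps into an abelian group, additive or not, provided they are chosen independently of the input. Isolating only a constant fraction of the terms still requires $\Omega(\min\{K,\ k\log\frac{\log N}{\log k}+\log N\})$ buckets. Both bounds extend to decoders that recover several terms per bucket. They limit the hashing method, and are not time lower bounds for general algorithms.

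## 1 Introduction

The product of two sparse polynomials $f$ and $g$ can have far fewer terms than the sumset $\mathrm{supp}(f)+\mathrm{supp}(g)$, whose size is called the structural sparsity. Cole and Hariharan [CH02] gave a nearly linear algorithm for nonnegative coefficients, where the two counts agree. Arnold and Roche [AR15] allowed signs, in time nearly linear in the structural sparsity. Nakos [Nak20] removed this dependence. His algorithm reduces the exponents modulo a random prime of size $O(k\log^2N)$, and recovers the terms that collide with no other term. The bit complexity was subsequently improved, see [GGP20, HCQG26].

It is natural to ask how few buckets such an algorithm can use. A better range of primes gives $O(k\log N)$. Almost additive hash functions [Die96] need only $O(k)$ buckets for nonnegative inputs, and Bringmann, Fischer and Nakos [BFN21] used them to reach time $O(k\log k)$, up to an additive polylogarithmic term; see also [BFN22, JX24]. These functions, however, may separate two monomials that should have cancelled. The authors of [BFN21] describe how an "ideal" hash function, both affine and $O(1)$-universal, would give a simple fast algorithm, and they observe that the known families fall short. Jin and Xu [JX24] used the large sieve to save the logarithm for signed inputs with $N\le k^{1.99}$. The lower bounds that we know of in this area concern the bucket loads of one particular family, linear hashing [BFN21, BCK+26]. They leave open whether some other family could handle cancellations with $O(k)$ buckets.

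In this paper we show that no input-independent family can. For $N\ge k^3$, a family that isolates each term with constant probability must pay either for the structural sparsity or for a factor $\log N$, so the better of the two known hash functions is optimal. A family that isolates a constant fraction of the terms must pay either for the structural sparsity or for a factor that is unbounded once $N$ is superpolynomial in $k$. We assume no algebraic property of the hash functions. The main step is to prove that cancellations force them to be affine where it matters.

## 2 Preliminaries

We write $[N]=\{0,\dots,N-1\}$, and $\|f\|_0$ for the number of terms of $f$. An *$(N,k,K)$-instance* is a pair of integer polynomials $f,g$ with exponents in $[N]$ such that
$$\|f\|_0+\|g\|_0+\|fg\|_0\le k,\qquad |\mathrm{supp}(f)+\mathrm{supp}(g)|\le K .$$
Nothing is lost by assuming $K\le k^2$. If the coefficients are nonnegative, one can take $K=k$.

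A *hash with $M$ buckets* consists of an abelian group $G$ of order at most $M$ and two arbitrary maps $\varphi,\psi:[N]\to G$. It sends the pair of exponents $(a,b)$ to the bucket $\varphi(a)+\psi(b)$. The content of bucket $w$ is the polynomial
$$h_w(x)=\sum_{\varphi(a)+\psi(b)=w}f_a\,g_b\,x^{a+b},$$
so that $\sum_wh_w=fg$. A *scheme* is a probability distribution on hashes. It may depend on the parameters, but not on the instance.

**Definition 2.1.** Let $B\ge1$ be an integer. A bucket is *light* if $\|h_w\|_0\le B$. A term $x^e$ of $fg$ is *$B$-isolated* if $x^e$ has a nonzero coefficient in some light bucket.

For any number $\omega$, one dense convolution over $G$ computes all the values $h_w(\omega)$. The algorithm of [Nak20] does this with $\varphi(a)=\psi(a)=a\bmod p$ and decodes with $B=1$. Prony's method decodes light buckets from $2B$ such convolutions, as in [JX24]. Thus $MB$ measures the total length of the dense convolutions.

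Logarithms are binary, and $\ln$ is the natural logarithm. Let $\theta(x)=\sum_{p\le x}\ln p$, summed over primes. We use the standard facts $\theta(x)\le2x$, $\theta(x)\sim x$, $\mathrm{lcm}(1,\dots,m)\le4^m$, and $\sum_{p\le x}1/p=\ln\ln x+O(1)$ for $x\ge2$. We also use that shifting the uniform distribution on an interval $I$ by $s$ changes it by at most $|s|/|I|$ in total variation.

## 3 Result

Our main result determines the cost of isolating a given term.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds whenever*
$$k\ge C,\qquad k\le K\le k^2,\qquad N\ge k^3,\qquad 1\le B\le ck .$$
*If a scheme with $M$ buckets $B$-isolates each term of the product of each $(N,k,K)$-instance with probability at least $\epsilon$, then*
$$MB\ge c\cdot\min\{K,\ k\log N\}.$$
*Conversely, some scheme with $MB\le C\cdot\min\{K,k\log N\}$ achieves probability at least $1-\epsilon$.*

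The isolation lemma of [Nak20] is proved through a guarantee of this kind. The algorithm itself only needs a constant fraction of the terms in each round, and the next theorem addresses this weaker requirement.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds for $k,K,N,B$ as in Theorem 3.1. If a scheme with $M$ buckets $B$-isolates at least $\epsilon\|fg\|_0$ terms in expectation on each $(N,k,K)$-instance, then*
$$MB\ge c\cdot\min\Big\{K,\ k\log\frac{\log N}{\log k}+B\log N\Big\}.$$

Both lower bounds use only inputs whose coefficients are bounded in terms of $\epsilon$. For reduction modulo an integer we also find the leading constant, even if the modulus is chosen after seeing the input.

**Theorem 3.3.** *Let $M^*(k,N)$ be the least $M$ with the following property: for every $A\subseteq[N]$ of size $k$ and every $a\in A$, some modulus $m\le M$ separates $a$ from all other elements of $A$. If $k\to\infty$ and $\log N/\log k\to\infty$, then*
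$$M^*(k,N)=(1+o(1))\,k\ln N .$$

Theorem 3.2 is tight when $B\log N\ge K$. We do not know its optimal form in general: for $B=1$, $K=k^2$ and $N=k^{\log k}$, the answer lies between $\Omega(k\log\log k)$ and $O(k\log^2k)$. Theorems 3.1 and 3.2 do not cover maps computed from the input, filters that spread one exponent over several buckets, or decoders that make use of buckets that are not light.

## 4 Overview of the Construction

Suppose first that the hash is reduction modulo $m\le M$. The exponent $0$ is never isolated if every $m\le M$ divides some other exponent. We show that $O(1+M/\log N)$ exponents suffice for this. To make most exponents collide, we use the values of an iterated quadratic map instead.

For arbitrary $\varphi$ and $\psi$, we start from the familiar identity
$$(1-x^d)(1+x^d+\dots+x^{(L-1)d})=1-x^{Ld}.$$
Its cancellations match a pair $(a,b)$ with the pair $(a+d,b-d)$. Call $(a,b)$ broken if the hash separates the two. A broken pair leaves an uncancelled monomial in its bucket. Multiplying the first factor by about $k$ random monomials gives about $kL$ pairs, while the product keeps $O(k)$ terms. If $kL$ is much larger than $MB$, only a small fraction of the pairs can be broken and lie in light buckets. We arrange for the pairs that produce true terms to be distributed like all the others. Hence they too are rarely both broken and in a light bucket.

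Using a constant number of random steps $d$ at once, we conclude that an isolated term typically comes from a pair that is unbroken for almost every $d$. A linearity-testing argument shows that $\varphi$ is locally affine on such pairs. On them, the hash causes all the collisions that reduction modulo a fixed multiple of $|G|$ causes, and we are back in the first case.

## 5 Construction and Proof

We begin with the two sets of exponents that defeat all small moduli. Let $\tau(M,X)$ be the least size of a set of positive integers, each at most $X$, that contains a multiple of every positive integer $m\le M$. Such sets, with additional additive structure, appear in the work of Umans and Wang on factoring [UW25]. Multiplying the moduli together in groups gives $\tau(M,X)=O(1+M\log M/\log X)$. We need to remove the factor $\log M$.

**Lemma 5.1.**

*(a) If $M\ge2$ and $X\ge M^2$, then $\tau(M,X)\le1+O(M/\log X)$.*

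*(b) If $\ln M=o(\ln X)$ and $\ln X=o(M)$, then $\tau(M,X)\le(1+o(1))M/\ln X$.*

*Proof.* Fix $\kappa\ge1$, $\rho>0$ and an integer $r\ge1$, and put $\lambda=\rho/r$. Cut the primes above $\kappa$ into consecutive blocks. A block starts with its *leader*, and takes further primes as long as the product of its non-leaders stays at most $e^\lambda$. If $p<p'$ are consecutive leaders, the primes in $(p,p']$ have product greater than $e^\lambda$. So apart from the first leader, there are at most $\theta(x)/\lambda\le2x/\lambda$ leaders up to $x$. Partial summation gives
$$\sum_{\text{leaders }p\le x}\frac1p\le\frac1\kappa+\frac2\lambda(1+\ln x).\tag{1}$$

Let $m\le M$ be a product of $r$ primes above $\kappa$, not necessarily distinct. Replacing each prime by its leader gives a number $m^*\le M$. Replacing each prime by the product of its block gives a multiple of $m$ that is determined by $m^*$ and is at most $Me^\rho$. It therefore suffices to bound the number $Z_r$ of possible values of $m^*$.

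With one exception, $m^*=pm'$ where $p\le M/m'$ is a leader other than the first, and $m'$ is a product of $r-1$ leaders. Let $\sigma$ be the sum of $1/p$ over the leaders $p\le M$, and let $s>0$ be at most $3/4$ of the first leader. Then
$$\sum_{m'}\frac1{m'}\le s^{1-r}\prod_{\text{leaders }p\le M}\Big(1-\frac sp\Big)^{-1}\le s^{1-r}e^{2s\sigma},$$
and consequently
$$Z_r\le1+\frac{2rM}{\rho}\,s^{1-r}e^{2s\sigma}.\tag{2}$$

For (a), take $\kappa=1$, $\rho=\ln M$, $s=3/2$ and $r\le\log M$, so that $\lambda\ge\ln2$. By (1), the leaders up to $e^\lambda$ contribute $O(1)$ to $\sigma$. All the primes in $(e^\lambda,M]$ together contribute at most $\ln r+O(1)$. Hence
$$\sum_rZ_r\le\log M+O\Big(\frac M{\ln M}\sum_rr^4(2/3)^r\Big)=O\Big(\frac M{\log M}\Big).$$
This settles $X=M^2$. For larger $X$, multiply these numbers together in groups of $\lfloor\ln X/(2\ln M)\rfloor$.

For (b), take $\kappa=\sqrt{\ln X/\ln M}$, which tends to infinity. Let $E=\prod_{p\le\kappa}p^{\lfloor\log_pM\rfloor}\le X^{1/\kappa}$ and $\rho=\ln(X/(ME))\sim\ln X$. We multiply all our numbers by $E$, which takes care of the prime factors up to $\kappa$. We have
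$$Z_1\le1+\theta(M)/\rho=(1+o(1))M/\ln X .$$
For $r\ge2$ take $s=\kappa/2$. By (1), $\sigma\le1/\kappa+O(r/\kappa^2)$, so $e^{2s\sigma}=O(2^r)$. The second terms in (2) then sum to $O(M/(\rho\kappa))$. The first terms sum to at most $\ln M/\ln\kappa$. This is $O(1)$ if $\ln X\ge\sqrt M$ and $O(\log M)$ otherwise, so it is $o(M/\ln X)$ in both cases. ∎

Shao [Sha15, Theorem 1.6] showed by Galois theory that iterated quadratic polynomials have small value sets modulo large primes. We use the same idea with random shifts, which gives an elementary bound for every modulus.

**Lemma 5.2.** *For all integers $n,r\ge1$ there is a random set $A\subseteq[((r+1)n)^{2^r}]$ of size $n$ such that $\mathbb E|A\bmod m|\le1+4m/r$ for every $m\ge1$.*

*Proof.* Put $R=rn$ and $A_0=[n]$. Let $A_{i+1}=\{a(a+\gamma_i):a\in A_i\}$, where the $\gamma_i$ are independent and uniform in $\{1,\dots,R\}$, and take $A=A_r$. Each map is increasing, so $|A|=n$. By induction, $\max A_i+R\le(n+R)^{2^i}$.

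The claim is trivial for $m>R$, so let $m\le R$ and $\nu_i=|A_i\bmod m|$. Two distinct residues $a,a'$ are merged in step $i$ if $a+a'\equiv-\gamma_i$. This has probability at least $1/(2m)$, and the pairs merged in this way are disjoint. Therefore
$$\mathbb E[\nu_{i+1}\mid\nu_i]\le\nu_i-\nu_i(\nu_i-1)/(4m).$$
By convexity, $\mu_i=\mathbb E\nu_i-1$ satisfies $\mu_{i+1}\le\mu_i-\mu_i^2/(4m)$. Unless $\mu_r=0$, this gives $1/\mu_{i+1}\ge1/\mu_i+1/(4m)$ for all $i<r$. Hence $\mu_r\le4m/r$. ∎

We now turn to arbitrary hashes. Fix $\epsilon$, and choose $\eta\le\epsilon/20$ with $1/\eta$ an integer. Put
$$\delta=\eta/300,\qquad Q=(4/\eta)!\,.$$
Choose an integer $t\ge2$ with $(1-\delta)^t\le\eta$, and put $y=t/\eta$. From now on, implicit constants may depend on $\eta$, and $o(1)$ refers to $k\to\infty$, uniformly in the other parameters. Let
$$W=\lfloor N^{0.8}\rfloor,\qquad D=\lfloor N^{0.9}\rfloor,\qquad \Delta=\{-D,\dots,D\},\qquad I=\mathbb Z\cap[N/3,2N/3).$$
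Fix a hash $(G,\varphi,\psi)$ with $M$ buckets, and extend $\varphi$ and $\psi$ to $\mathbb Z$ arbitrarily.

**Definition 5.3.** A pair $(a,b)$ is *$d$-broken* if $\varphi(a+d)+\psi(b-d)\ne\varphi(a)+\psi(b)$. It is *stable* if it is $d$-broken for at most a $\delta$ fraction of all $d\in\Delta$.

The following counting lemma is the reason why cancellations cost buckets.

**Lemma 5.4.** *Fix $d$. Let $a_1,\dots,a_n$ be independent and identically distributed integers, and let $b$ be independent of them and uniform on an interval of $|I|$ integers. Consider the array of pairs $(a_i,b+jd)$ with $1\le i\le n$ and $0\le j<J$. Let $\mathcal E$ be the event that $(a_1,b)$ is $d$-broken and fewer than $B$ other $d$-broken entries of the array lie in its bucket. Then*
$$\mathbb P[\mathcal E]\le\frac{MB}{nJ}+\frac{J|d|}{|I|}.$$

*Proof.* Let $\mathcal E_{i,j}$ be the event that entry $(i,j)$ is $d$-broken and that its bucket contains fewer than $B$ other $d$-broken entries $(i',j')$ with $j'\ge j$. Exchanging $a_1$ with $a_i$ and shifting $b$ by $jd$ shows that $\mathbb P[\mathcal E_{i,j}]\ge\mathbb P[\mathcal E]-J|d|/|I|$.

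In any one bucket, at most $B$ entries satisfy their events, because one with the least $j$ counts all the others. So at most $MB$ of the $nJ$ events hold simultaneously. Taking expectations gives the claim. ∎

Call a stable pair $(a,b)$ *regular* if $\varphi(a+s)=\varphi(a)$ for every $s$ such that $|s|<W$, $Q|G|$ divides $s$, and $(a+s,b)$ is stable. The next proof combines the self-correction idea of Blum, Luby and Rubinfeld [BLR93] with an elementary form of the finite addition theorems of Sárközy and Lev [Sár89, Lev97].

**Lemma 5.5.** *If $(a,b)$ is uniform in $I\times I$, then it is stable but not regular with probability at most $\eta+o(1)$.*

*Proof.* Fix $b$ and cut $I$ into $\lceil|I|/W\rceil$ intervals of at most $W$ integers. The intervals with fewer than $\eta W$ stable values of $a$ contribute at most $\eta+o(1)$. It thus suffices to show that a stable pair $(a,b)$ is regular whenever the set
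$$\{a':|a'-a|<W,\ (a',b)\text{ is stable}\}$$
has at least $\eta W$ elements. Write this set as $a^*+U$ with $\min U=0$, so that $U\subseteq[2W]$. Put $\chi(s)=\varphi(a^*+s)-\varphi(a^*)$.

Let $s\in U$. If neither $(a^*,b)$ nor $(a^*+s,b)$ is $d$-broken, subtracting the two equalities gives
$$\chi(s+d)=\chi(s)+\chi(d).\tag{3}$$
So (3) fails for at most a $2\delta$ fraction of $d\in\Delta$.

Put $h=75/\eta$, and suppose that $s_1+\dots+s_i=s_1'+\dots+s_j'$ with all summands in $U$ and $i+j\le h$. We ask that (3) hold for each summand, with $d$ shifted by the sum of the preceding summands on the same side. For uniform $d\in\Delta$, each requirement fails with probability at most $2\delta+2hW/|\Delta|\le3\delta$. Since $3h\delta<1$, some $d$ satisfies them all. Telescoping on both sides yields
$$\chi(s_1)+\dots+\chi(s_i)=\chi(s'_1)+\dots+\chi(s'_j).\tag{4}$$

Let $q=\gcd U$ and $u=\max U$. As $|U|-1\ge\eta W/2$, we have $q\le4/\eta$, so $q$ divides $Q$. The set $\pm U$ generates $q\mathbb Z/u\mathbb Z$ and occupies at least an $\eta/4$ fraction of it. On a shortest path in the corresponding Cayley graph, the closed neighbourhoods of every third vertex are disjoint. Hence the diameter is less than $12/\eta$. After correcting by copies of $u$, every multiple $s$ of $q$ in $[0,u]$ is a signed sum of at most $25/\eta=h/3$ elements of $U$.

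Let $\tilde\chi(s)$ be the corresponding signed sum of values of $\chi$. By (4), $\tilde\chi$ is well defined, agrees with $\chi$ on $U$, and satisfies $\tilde\chi(s+q)=\tilde\chi(s)+\tilde\chi(q)$. Thus $\chi(s)=(s/q)\,\tilde\chi(q)$ on $U$. Two elements of $U$ that are congruent modulo $Q|G|$ therefore have the same value of $\chi$, which proves regularity. ∎

We can now describe the hard instance. We assume that $N\ge k^3$, $K\le k^2$, and
$$\eta k\le MB\le c_0\min\{K,k\log N\},\tag{5}$$
where $c_0>0$ is sufficiently small in terms of $\eta$. Put
$$n=\Big\lfloor\frac k{12(2y)^t}\Big\rfloor,\qquad n'=\lceil\eta n\rceil,\qquad L=2+\Big\lceil\frac{tMB}{\eta n'}\Big\rceil .$$
Then $L=O(MB/k)=O(\log N)$.

Call the points of $V=\{L,2L,\dots,yL\}^t$ *nodes*. For $1\le l\le t$, let $\Lambda_l$ consist of the points of $\mathbb Z^t$ whose $l$-th coordinate lies in $[(y+1)L]$ and whose other coordinates lie in $\{L,2L,\dots,yL\}$. This is a union of segments in direction $l$ through the nodes. In variables $Y_1,\dots,Y_t$, define
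$$\Pi=\prod_{l=1}^t(1-Y_l),\qquad\Gamma=\sum_{v\in V}Y^v+\sum_{l=1}^t\sum_{v\in\Lambda_l}Y^v .$$
The coefficient of $\Gamma$ is $t+1$ at the nodes and $1$ on the rest of its support.

Each segment telescopes when multiplied by its own factor of $\Pi$. So $\Pi\Gamma$ consists of $(2y)^t$ *main* terms $\pm Y^{v+S}$, with $v\in V$ and $S\in\{0,1\}^t$, and of at most $t2^ty^{t-1}=\eta(2y)^t$ boundary terms. Each boundary term has a coordinate equal to $0$ or $(y+1)L$, so it differs from all main terms.

Let $P\subseteq[W]$ be a set of at most $n$ integers, which we call the *pattern*. Choose $a_0,\dots,a_{n'},b_0\in I$ and $\mathbf d=(d_1,\dots,d_t)\in\Delta^t$ independently and uniformly. The *bases* are the numbers $a_0+z$ for $z\in P$, together with $a_1,\dots,a_{n'}$. The instance is
$$f=\Pi(x^{d_1},\dots,x^{d_t})\sum_{\text{bases }\alpha}x^\alpha,\qquad g=x^{b_0}\,\Gamma(x^{d_1},\dots,x^{d_t}).$$
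Its distribution does not depend on the hash.

Every exponent of $f$ or $g$ is within $O(W+LD)=o(N)$ of $I$, and so lies in $[N]$. We have $\|f\|_0+\|fg\|_0\le6n(2y)^t\le k/2$ and $\|g\|_0=O(MB/k)$. The structural sparsity is therefore $O(MB)$. For small $c_0$, (5) shows that $(f,g)$ is an $(N,k,K)$-instance.

Every sum of an exponent of $f$ and an exponent of $g$ has the form $\alpha+b_0+p\cdot\mathbf d$, with $\alpha$ a base and $p\in\{0,1\}^t+\mathrm{supp}(\Gamma)$. Call the outcome *generic* if these expressions take distinct values. There are $O(MB)=O(N^{1/3}\log N)$ of them, and any two agree with probability at most $1/|\Delta|$. So the outcome is generic with probability $1-o(1)$. In that case the coefficients of $f$ and $g$ have absolute value at most $t+1$.

The next lemma identifies pairs whose monomials cannot cancel inside their buckets. Fix $S\in\{0,1\}^t$ and a node $v$. Write $b=b_0+v\cdot\mathbf d$, and $\alpha^S=\alpha+S\cdot\mathbf d$ for a base $\alpha$. Put $d_l'=(-1)^{S_l}d_l$.

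**Lemma 5.6.** *For a generic outcome and every base $\alpha$, the following hold.*

*(a) The monomial of the pair $(\alpha^S,b)$ has a nonzero coefficient in the bucket of that pair. The only other pairs with the same sum are $(\alpha^S+d_l',\,b-d_l')$ for $1\le l\le t$.*

*(b) If $0\le j<L$ and $(\alpha^S,\,b+jd_l')$ is $d_l'$-broken, then its monomial has a nonzero coefficient in its bucket.*

*Proof.* Let $\mathbf e_l'$ be $(-1)^{S_l}$ times the $l$-th unit vector. By genericity, the pairs with the same sum as $(\alpha^S,b+jd_l')$ correspond to the sets $T\subseteq\{1,\dots,t\}$ for which
$$v+j\mathbf e_l'-\sum_{i\in T}\mathbf e_i'\in\mathrm{supp}(\Gamma).$$
Up to the common sign $(-1)^{|S|}$, such a pair contributes $(-1)^{|T|}$ times the coefficient of $\Gamma$ at that point. A point of $\mathrm{supp}(\Gamma)$ has at most one coordinate that is not divisible by $L$, and $L\ge3$. This leaves three cases.

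- If $j=0$, then $T=\emptyset$ contributes $t+1$ and each of the $t$ singletons contributes $-1$.
- If $j=1$, then $T=\emptyset$ and the sets $\{l,i\}$ with $i\ne l$ contribute $1$, and $T=\{l\}$ contributes $-(t+1)$.
- If $2\le j<L$, then $T=\emptyset$ contributes $1$ and $T=\{l\}$ contributes $-1$.

In the first case, every subsum that includes $T=\emptyset$ is positive. This proves (a), and (b) for $j=0$. In the other cases, the only negative contribution comes from the pair $(\alpha^S+d_l',\,b+(j-1)d_l')$. It lies in another bucket if our pair is $d'_l$-broken. ∎

For $z\in P$, let $\pi(z)$ be the probability of the following event, for $(a,b)$ uniform in $I\times I$: the pair $(a+z,b)$ is stable, and fewer than $B$ elements $z'\in P\setminus\{z\}$ with $z'\equiv z\pmod{Q|G|}$ make $(a+z',b)$ stable. The following lemma reduces an arbitrary hash to the modulus $Q|G|$.

**Lemma 5.7.** *Fix $z\in P$, $S\in\{0,1\}^t$ and $v\in V$. For large $k$, the probability that the outcome is generic and the main term with exponent $a_0+z+b_0+(v+S)\cdot\mathbf d$ is $B$-isolated is at most $\pi(z)+5\eta$.*

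*Proof.* Let $a=(a_0+z)^S$, so that the term is $x^{a+b}$. We first claim that for each $l$ and each $j_0\in\{0,1\}$,
$$\mathbb P\big[\text{the outcome is generic, and }(a,b+j_0d_l')\text{ is $d_l'$-broken and in a light bucket}\big]\le\eta/t+o(1).\tag{6}$$
Condition on $\mathbf d$. Consider the array of pairs $(\alpha^S,b+jd_l')$ with $\alpha\in\{a_0+z,a_1,\dots,a_{n'}\}$ and $j_0\le j\le j_0+L-2$. By Lemma 5.6(b), its $d'_l$-broken entries leave distinct monomials in their buckets. So the event in (6) implies the event of Lemma 5.4 for this array. At a cost of $o(1)$ in total variation, we may take $a_0+z$ to be uniform in $I$, and then the first coordinates are independent and identically distributed. Lemma 5.4 gives the bound $MB/(n'(L-1))+o(1)$, which proves (6).

Now suppose that the outcome is generic and $x^{a+b}$ occurs in a light bucket. We discard four unlikely events.

First, the light bucket might differ from that of $(a,b)$. By Lemma 5.6(a), it then contains a pair $(a+d_l',b-d_l')$, and this pair is $(-d_l')$-broken. This is the event in (6) for $j_0=1$, with the $l$-th bit of $S$ flipped. Summed over $l$, it has probability at most $\eta+o(1)$. So we may assume that the bucket of $(a,b)$ is light.

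Second, $(a,b)$ might be $d_l'$-broken for some $l$. By (6) with $j_0=0$, this has probability at most $\eta+o(1)$.

Third, $(a,b)$ might be unstable although it is not $d_l'$-broken for any $l$. Given $\mathbf d$, the pair $(a,b)$ is uniform on a translate of $I\times I$ by $o(N)$. So $(a,b,d_1',\dots,d_t')$ is within $o(1)$ of uniform on $I\times I\times\Delta^t$. The probability of this event is thus at most $(1-\delta)^t+o(1)\le\eta+o(1)$.

Fourth, $(a,b)$ might be stable but not regular. By Lemma 5.5, this has probability at most $\eta+o(1)$.

In the remaining case, $(a,b)$ is regular and its bucket is light. Let $z'\in P\setminus\{z\}$ be congruent to $z$ modulo $Q|G|$, with $(a+z'-z,b)$ stable. By regularity this pair lies in the bucket of $(a,b)$, and by Lemma 5.6(a) it leaves a further monomial there. Hence there are fewer than $B$ such $z'$. As $(a-z,b)$ is within $o(1)$ of uniform on $I\times I$, this case has probability at most $\pi(z)+o(1)$. ∎

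It remains to choose the patterns. Note first that the hypothesis of either lower bound implies $MB\ge\eta k$. Indeed, take $g=1$ and let $f$ be a sum of $\lfloor(k-1)/2\rfloor$ monomials. At most $MB$ terms can be $B$-isolated, so $MB\ge\epsilon k/3$. If the upper bound in (5) fails, both lower bounds hold for small $c$. We may therefore assume (5) when proving them.

**Proof of Theorem 3.1.** Suppose that $MB\le ck\log N$. Put $T=B/\eta$ and $X=\lfloor(W-1)/T\rfloor$. Since $T=O(N^{1/3})$ and $T(QM)^2=O(N^{2/3}\log^2N)$, we have $X\ge\max\{N^{0.4},(QM)^2\}$ for large $k$. Lemma 5.1(a) gives a set $\mathcal D$ of $O(1+M/\log N)$ positive integers, each at most $X$, that contains a multiple of every $m\le QM$. Take
$$P=\{j\beta:\ 0\le j\le T,\ \beta\in\mathcal D\}\subseteq[W].$$
Then $|P|=O(B+MB/\log N)=O(ck)$, which is at most $n$ for small $c$.

Fix any hash, and choose $\beta\in\mathcal D$ divisible by $Q|G|$. For uniform $(a,b)\in I\times I$ and $0\le j\le T$, let $\mathcal F_j$ be the event that $(a+j\beta,b)$ is stable and fewer than $B$ of the pairs $(a+j'\beta,b)$ with $j<j'\le T$ are stable. At most $B$ of these events hold simultaneously. Shifting $a$ shows that each has probability at least $\pi(0)-W/|I|$. Hence $\pi(0)\le\eta+o(1)$.

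Fix $S$ and $v$. By Lemma 5.7, conditioned on a generic outcome, the main term given by $z=0$, $S$ and $v$ is $B$-isolated with probability at most $6\eta+o(1)<\epsilon$. This holds for every hash. Averaging over the scheme, we find a generic instance on which this term is $B$-isolated with probability less than $\epsilon$. This contradiction proves the lower bound.

The upper bound uses the two standard hash functions, see [Die96, CL15, BFN22]. Fix a term $x^e$. For the first function, choose a uniform real $\gamma\in[0,M)$ and let $\varphi(a)=\psi(a)=\lfloor\gamma a\rfloor\bmod M$. A pair with sum $e$ goes to bucket $\lfloor\gamma e\rfloor$ or $\lfloor\gamma e\rfloor-1$. Another exponent $e'$ can share a bucket with $e$ only if $\gamma(e-e')$ is within distance $2$ of $M\mathbb Z$. This has probability at most $4/M$, so the expected number of such $e'$ is at most $4K/M$.

For the second function, choose a prime $p\le M$ with probability $\ln p/\theta(M)$ and reduce modulo $p$. The buckets now contain only terms of $fg$, and each other term collides with $x^e$ with probability at most $\ln N/\theta(M)$. The expected number of collisions is $O(k\log N/M)$.

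Use the better of the two functions, with $MB$ a sufficiently large constant multiple of $\min\{K,k\log N\}$. By Markov's inequality, with probability at least $1-\epsilon$ every bucket in which $x^e$ occurs is light. ∎

**Proof of Theorem 3.2.** Let $P\subseteq[W]$ be a pattern of size exactly $n$, possibly random but independent of the hash. For fixed $(a,b)$, at most $B$ elements of each residue class modulo $Q|G|$ satisfy the event that defines $\pi$. Hence
$$\sum_{z\in P}\pi(z)\le B\,\big|P\bmod Q|G|\big| .$$

For a generic outcome, $fg$ has $Z=n(2y)^t$ main terms whose base comes from $P$. For large $k$, it has at most $4\eta Z$ other terms, coming from the bases $a_1,\dots,a_{n'}$ and from the boundary. We count $B$-isolated terms on generic outcomes in expectation, over the scheme and the instance. The hypothesis bounds this count from below and Lemma 5.7 bounds it from above:
$$(\epsilon-o(1))\,Z\le\Big(9\eta+\frac Bn\,\mathbb E\big|P\bmod Q|G|\big|\Big)Z .$$
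Since $\eta\le\epsilon/20$, it follows that
$$B\cdot\mathbb E\big|P\bmod Q|G|\big|\ge\epsilon n/2 .\tag{7}$$
We take $c$ so small that $B\le\epsilon n/4$, and apply (7) to two patterns.

Let $r$ be the largest integer with $((r+1)n)^{2^r}\le W$. Since $N\ge k^3$, we have $r\ge1$. Maximality gives $\log N/\log k=O(4^r)$, so $r=\Omega(\log\frac{\log N}{\log k})$. For the pattern of Lemma 5.2, inequality (7) gives $B(1+4QM/r)\ge\epsilon n/2$. Thus $MB=\Omega(kr)$.

Next, suppose that $QM\le\frac15\log N$. Then $P=\mathrm{lcm}(1,\dots,QM)\cdot[n]$ lies in $[W]$ and occupies a single class modulo $Q|G|$. This contradicts (7), so $MB=\Omega(B\log N)$. The two bounds together prove the theorem. ∎

**Proof of Theorem 3.3.** The product of the differences $|a-a'|$, over $a'\in A\setminus\{a\}$, is less than $N^k$. If $\theta(M)\ge k\ln N$, some prime $p\le M$ does not divide it. This gives $M^*(k,N)\le(1+o(1))k\ln N$.

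Conversely, fix $\epsilon\in(0,1)$ and let $M=\lfloor(1-\epsilon)k\ln N\rfloor$. Then $\ln M=o(\ln N)$ and $\ln N=o(M)$. By Lemma 5.1(b), for large $k$ there is a set of at most $k-1$ positive integers below $N$ that contains a multiple of every $m\le M$. Add $0$ to this set, and pad it to size $k$. No modulus $m\le M$ separates $0$ from the other elements. ∎
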